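# When Categories Are Rare: The Exact Price of Certifying Rank Forecasting Skill

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank score adjusted for a control inherits the errors $\varepsilon_f,\varepsilon_g$ of two fitted means. Ni, Medda and Okhrati prove Gaussian limits for such scores on $n$ rows when the means are exact or $\sqrt n\,\varepsilon_f\varepsilon_g\to0$. We replace this requirement by a necessary and sufficient one. For $K=o(n)$ categories of unknown mass, an explicit correction gives the same limits whenever $\sqrt n(\varepsilon_f\wedge\tau)(\varepsilon_g\wedge\tau)\to0$, where $\tau^2=K/\{n\log(n/K)\}$. Otherwise no estimator has these limits uniformly. We then determine the loss beyond the threshold, including its constant. If $K/(\sqrt n\log n)\to\rho$, the best worst-case local power against association $t/\sqrt n$ is $\Phi\{(t-\pi\rho/8)_+/\sigma-z_\alpha\}$, where $\sigma$ is the oracle standard deviation. If $\sqrt n\log n\ll K\ll n\log n$, the minimax absolute error is $(1+o(1))\pi K/(32n\log K)$.

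## I. Introduction

A retailer may ask whether a forecast orders sales correctly among comparable items. Finer categories make the items more comparable, but they also make many categories rare. A category seen once reveals no internal association, although it contributes to the target.

Ni, Medda and Okhrati [1, Theorem 1] give limits for shared- and distinct-reference rank scores under a fixed law with exact conditional means. Their Corollary 1 permits fitted means under a product-rate condition. How accurate must the fits really be, and what can be certified when they are not accurate enough?

*a) A sharp condition for the covariance boundary:* We subtract a correction computed from the evaluation rows and keep the standard error of [1]. Each fitting error then matters only up to a ceiling set by the number of categories. The law may change with the sample size. The resulting theorem contains both results of [1], and its condition cannot be weakened by any estimator.

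*b) From the boundary to an optimal certificate:* Past about $\sqrt n\log n$ categories, some bias is unavoidable. We find its exact size and a lower confidence bound with optimal worst-case local power.

## II. Related Work

Product-rate conditions are standard for residual covariance tests and debiased learning [2], [3]. With continuous controls and only error radii given, the product is minimax optimal for expected conditional covariance [4]. Our case $\tau=1$ is the rank analogue of that result. Added smoothness can improve the product [5]. Our within-category pair products are second-order bias corrections [6], [7]. The aggregate allowance of [1] also uses such products, with exact category masses.

The closest work on many categories is by Zeng et al. [8]. They prove a lower bound of order $n^{-1/2}+K/(n\log n)$ for average treatment effects. They also obtain faster rates for a variance-weighted effect from knowledge of the covariate law. Tan and Syrgkanis [9, Sec. 6.2] report the matching treatment-effect upper bound. The order $K/(n\log n)$ is therefore expected here. Our contributions are the sharp condition on the two fitting errors, the leading constant and the exact power.

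Polynomial approximation and moment matching come from large-alphabet estimation [10], [11]. Our cosine weights are a scaling limit of shifted Chebyshev constructions like those in [11]. Complex analysis is used for Poisson-mixture lower bounds in [12]. Subtracting a worst-case bias from a one-sided bound follows [13], [14].

## III. Methodology

### A. Target and interpretation

We use the design of [1]. There are $n=MN$ i.i.d. rows $O_i=(V_i,W_i,Z_i)$ in $M$ groups of size $N\ge3$. Here $V$ is a real forecast, $W$ a real outcome and $Z$ a control. Ties are allowed. Put
$$a(v,v')=\mathbf 1\{v'<v\}+\tfrac12\mathbf 1\{v'=v\},\qquad F_V(v)=\mathbb E\,a(v,V).$$
Let $R_V=F_V(V)$, $m_V=\mathbb E[R_V\mid Z]$ and $r_V=R_V-m_V$, with the same notation for $W$. The target is $\vartheta=\mathbb E[r_Vr_W]$.

Independent training supplies fits $f,g$ with values in $[0,1]$. Conditional on that training, define
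$$\varepsilon_f=\|m_V-f\|_2,\qquad \varepsilon_g=\|m_W-g\|_2,\qquad b_H=\mathbb E[(m_V-f)(m_W-g)].$$
The shared score $C_i$ averages $(a(V_i,V_k)-f(Z_i))(a(W_i,W_l)-g(Z_i))$ over all $k,l\ne i$ in the group of $i$. The distinct score $D_i$ also requires $k\ne l$. For $A=C,D$, let $\bar A$ and $\widehat v_A$ be the mean and unbiased sample variance of the $M$ group means.

The reuse terms are $\Gamma_D=0$ and $\Gamma_C=\Gamma/(N-1)$, where $\Gamma=\mathbb E[a(V_1,V_2)a(W_1,W_2)]-\mathbb E[R_VR_W]$. With primes denoting an independent row, the projection in [1] is
$$\psi=r_Vr_W+h_V(V)+h_W(W)-3\vartheta,\qquad \sigma_\psi^2=\mathbb E\psi^2,$$
$$h_V(v)=\mathbb E[(a(V',v)-m_V(Z'))r_W'],\qquad h_W(w)=\mathbb E[r_V'(a(W',w)-m_W(Z'))].$$
Write $\bar\psi=n^{-1}\sum_i\psi(O_i)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$ for $0<\alpha<1$.

### B. Count weights and learning error

Fix a partition of the control space into $K$ cells, with unknown masses $p_c$ and observed counts $n_c$. The design is *categorical* if $Z\in\{1,\dots,K\}$ and the cells are its values.

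For $L\ge1$, define an entire function and a sequence of weights by
$$q(\lambda)=-\frac{\pi}{4L}\cos\sqrt{\frac{\pi^2}4+4L\lambda},\qquad u_j=\sum_{i=0}^j\binom ji q^{(i)}(0).\tag{1}$$

**Lemma 1 (Count weights).** *We have $u_0=0$, $u_1=1$ and $|u_j|\le4e^{L/2}$. If $J$ is Poisson with mean $\lambda\ge0$, then $\mathbb Eu_J=q(\lambda)$. Moreover, $|q(\lambda)|\le\min\{\lambda,\pi/(4L)\}$.*

Let $\widehat R_{V,i}=n^{-1}\sum_{k=1}^n a(V_i,V_k)$ be the pooled midrank, and define $\widehat R_{W,i}$ likewise. Put $\widehat X_i=\widehat R_{V,i}-f(Z_i)$ and $\widehat Y_i=\widehat R_{W,i}-g(Z_i)$. In cell $c$, let $\widehat U_c$ average $\widehat X_i\widehat Y_j$ over ordered pairs $i\ne j$. Let $\widehat\ell_c$ be the cell average of
$$\widehat X_i\widehat Y_i-\tfrac12(\widehat R_{V,i}-\tfrac12)(\widehat R_{W,i}-\tfrac12).$$
For $\gamma\in\{0,1\}$, the correction is
$$\widehat b_\gamma=\frac1n\sum_c\big\{(n_c-u_{n_c})\widehat U_c+\gamma\,u_{n_c}\widehat\ell_c\big\}.\tag{2}$$
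Every undefined average has coefficient zero. The choice $\gamma=0$ benefits from accurate fits. The choice $\gamma=1$ gives the optimal worst-case constant.

**Proposition 1 (Corrected decomposition).** *Put $\eta=\varepsilon_f+\varepsilon_g+N^{-1/2}$. For every law, conditional on training, there are numbers $\beta_0,\beta_1$ such that*
$$\mathbb E\big|\bar A-\widehat b_\gamma-\vartheta-\Gamma_A-\beta_\gamma-\bar\psi\big|\lesssim\frac{\eta}{\sqrt n}+\frac{\sqrt{Ke^L}}{n},\tag{3}$$
$$\mathbb E|N\widehat v_A-\sigma_\psi^2|\lesssim\eta+M^{-1/2}\qquad(M\ge2).\tag{4}$$
*The implied constants are absolute, and $|\beta_0|\le\varepsilon_f\varepsilon_g$. In the categorical design, with $\tau_L^2=\pi K/(4Ln)$,*
$$|\beta_0|\le(\varepsilon_f\wedge\tau_L)(\varepsilon_g\wedge\tau_L),\qquad|\beta_1|\le\frac{\pi K}{32Ln}.\tag{5}$$

### C. The covariance boundary

We distinguish two designs.

- If $Z$ has $K=o(n)$ categories, use them as cells. Set $L=\frac12\log(n/K)$ and $\tau^2=K/\{n\log(n/K)\}$.
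- If $Z$ is unrestricted, or its number of categories is at least of order $n$, use one cell. Set $L=1$ and $\tau=1$.

Let $T_A=\sqrt M(\bar A-\widehat b_0)/\sqrt{\widehat v_A}$, with $T_A=0$ if $\widehat v_A=0$.

**Theorem 1 (Sharp condition at the covariance boundary).** *Let $M,N\to\infty$ in either design. The law may depend on $n$.*

*(i) Suppose $\liminf\sigma_\psi>0$, $\varepsilon_f+\varepsilon_g=o_p(1)$ and*
$$\sqrt n\,(\varepsilon_f\wedge\tau)(\varepsilon_g\wedge\tau)=o_p(1).\tag{6}$$
*Then, for $A=C,D$ and each fixed $z$,*
$$\frac{\sqrt n(\bar A-\widehat b_0-\vartheta-\Gamma_A)}{\sigma_\psi}\Rightarrow\mathcal N(0,1),\qquad\frac{N\widehat v_A}{\sigma_\psi^2}\to_p1,$$
$$\Pr(T_A>z)-\Phi\{\sqrt n(\vartheta+\Gamma_A)/\sigma_\psi-z\}\to0.\tag{7}$$

*(ii) Let $\epsilon_1,\epsilon_2\to0$ with $\sqrt n(\epsilon_1\wedge\tau)(\epsilon_2\wedge\tau)\not\to0$, and take $f=g=1/2$. No estimator satisfies $\sqrt n(\widehat\vartheta-\vartheta)/\sigma_\psi\Rightarrow\mathcal N(0,1)$ along all sequences of laws in the design with $\varepsilon_f\le\epsilon_1$, $\varepsilon_g\le\epsilon_2$ and $\sigma_\psi\ge1/13$.*

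Equation (7) gives every rejection limit in [1, Theorem 1], including the shared-reference shift $\Gamma\sqrt{M/N}/\sigma_\psi$. Under the product-rate condition, the proof shows $\widehat b_0=o_p(n^{-1/2})$. The uncorrected limits of [1] are thus a special case.

**Corollary 1 (Vanishing training share).** *Fit category means of midranks on $\lceil n^{3/4}\rceil$ extra rows, using $1/2$ in unseen categories. If $K=o(\sqrt n\log n)$, the limits in Theorem 1(i) hold along all sequences of $K$-category laws with $\liminf\sigma_\psi>0$. If $K\ne o(\sqrt n\log n)$, no estimator has the centered Gaussian limit along all such sequences.*

All impossibility statements in this paper allow the procedure to see these extra rows.

### D. Certificates with unknown masses

Let $\mathcal P_K$ contain all laws with $Z\in\{1,\dots,K\}$. Adding empty categories if needed, assume $K\ge\sqrt n$. Use the categorical design with $L=\log K-3\log\log K$, and put
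$$B_n=\frac{\pi K}{32\,n\log K},\qquad \underline\vartheta=\bar D-\widehat b_1-B_n-z_\alpha\sqrt{\widehat v_D/M}.\tag{8}$$
For local power, fix any law $P_0$ with finitely many categories, $\vartheta=0$ and $\sigma_\psi=\sigma>0$. Let $\mathcal Q_n$ contain the laws in $\mathcal P_K$ within total variation $n^{-1/4}$ of $P_0$.

**Theorem 2 (Exact price of unknown masses).**

*(i) Let $M,N\to\infty$ and $K/(\sqrt n\log n)\to\rho\in[0,\infty)$. Use the fits of Corollary 1. Then $\Pr(\underline\vartheta>\vartheta)\le\alpha+o(1)$ uniformly over laws in $\mathcal P_K$ with $\sigma_\psi$ bounded away from zero.*

*Consider tests of $\vartheta\le0$ with uniform asymptotic level $\alpha$ on $\mathcal Q_n$. For $t>0$, their largest limiting worst-case power over $\{P\in\mathcal Q_n:\vartheta\ge t/\sqrt n\}$ is*
$$\Phi\Big\{\frac{(t-\pi\rho/8)_+}{\sigma}-z_\alpha\Big\}.\tag{9}$$
*Rejecting when $\underline\vartheta>0$ attains (9) for every $P_0$ and every $t\ge\pi\rho/8$.*

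*(ii) Let $\sqrt n\log n\ll K\ll n\log n$. Then*
$$\inf_{\widehat\vartheta}\sup_{P\in\mathcal P_K}\mathbb E|\widehat\vartheta-\vartheta|=(1+o(1))B_n,\tag{10}$$
*and $\bar D-\widehat b_1$ with $f=g=1/2$ attains this risk. For fixed $0<\epsilon<2$, the null $\vartheta\le0$ can be tested against $\vartheta\ge(2+\epsilon)B_n$ with both errors vanishing uniformly. Against $\vartheta\ge(2-\epsilon)B_n$, every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$.*

## IV. Results and Analysis

*a) Training cost:* With $K$ balanced categories and nondegenerate ranks, means fitted on $m\ge K$ rows have errors of order $\sqrt{K/m}$. The product condition then needs $m\gg K\sqrt n$. At $K=\sqrt n$, training must be much larger than evaluation. Corollary 1 uses about $n^{3/4}$ rows and needs no balance.

*b) Unequal fits:* Forecasts may be more plentiful than outcomes. Take $K=n^{2/3}$ and $\varepsilon_f\asymp n^{-1/3}$. The product condition requires $\varepsilon_g=o(n^{-1/6})$. Condition (6) holds for any consistent outcome fit.

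*c) Source of the constant:* After the centering in $\widehat b_1$, a category's bias coefficient is at most $1/8$. The weights reduce its multiplier to $\pi/(4Ln)$. Their noise permits $L$ up to about $\log K$. The lower bound places category intensities at the extrema of $q$, where the multiplier bound is attained.

## V. Conclusion

With categorical controls, the limits of [1] depend on a truncated product of fitting errors. Condition (6) is sufficient for one explicit statistic and necessary for uniform inference by any statistic. Without accuracy assumptions on the fits, unknown masses raise the smallest certifiable association by $2B_n$, to first order.

*Limitations:* Proposition 1 is nonasymptotic, but the coverage of (8) is asymptotic. Since $L/\log K\to1$ slowly, the optimal constant may be a poor guide at moderate sizes. We report no experiments. The correction compares rows across groups and needs a common law. The trajectory and temporal results of [1] are not addressed.

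## Appendix: Proofs

We use three classical facts.

- A bounded U-statistic of fixed order on $N$ rows equals its mean plus its linear projection, up to a centered remainder of variance $O(N^{-2})$ [15].
- The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ [16].
- An empirical distribution function satisfies $\Pr(\|\widehat F-F\|_\infty>x)\le2e^{-2nx^2}$ [17]. Averaging with left limits gives the same bound for midrank functions.

### Upper bounds

**Proof of Lemma 1.** By Leibniz's rule, $e^zq(z)=\sum_ju_jz^j/j!$, which gives the Poisson identity. For $\lambda\ge0$, put $r=\sqrt{\pi^2/4+4L\lambda}\ge\pi/2$. Then $q'(\lambda)=\pi\sin r/(2r)$. Thus $q(0)=0$, $q'(0)=1$ and $|q'(\lambda)|\le1$. Only the bound on $u_j$ remains.

Since $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z$, adding a positive number to $z$ cannot increase $|\operatorname{Im}\sqrt z|$. For $z=je^{i\theta}$ with $|\theta|\le\pi$, put $s=\sqrt j|\sin(\theta/2)|\ge\sqrt j|\theta|/\pi$. Then
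$$|e^zq(z)|\le\frac{\pi}{4L}e^{\,j-2s^2+2\sqrt Ls}\le\frac\pi{4L}e^{\,j+(L+1)/2-2s^2/(L+1)}.$$
For $j\ge1$, Cauchy's formula and $j!\le e\sqrt j(j/e)^j$ give
$$|u_j|\le\frac{e\pi}{4L}\,e^{(L+1)/2}\sqrt{\pi(L+1)/8}\le4e^{L/2}.\qquad\blacksquare$$

**Proof of Proposition 1.** *Group scores.* This step quantifies the argument in [1]. The group mean of $D_i$ is a U-statistic with kernel
$$(a(V_1,V_2)-f(Z_1))(a(W_1,W_3)-g(Z_1))\tag{11}$$
and mean $\vartheta+b_H$. Its projection is the sum of three centered conditional expectations, and equals $\psi$ at exact means. Conditional expectation contracts $L^2$, so this projection is within $3(\varepsilon_f+\varepsilon_g)$ of $\psi$ in $L^2$.

Also, $(N-1)(C_i-D_i)$ is the average of $a(V_i,V_k)a(W_i,W_l)$ over $k=l$ minus its average over $k\ne l$. It lies in $[-1,1]$ and has mean $\Gamma$. The mean score of group $j$ is therefore
$$\vartheta+b_H+\Gamma_A+\bar\psi_j+\Xi_j,\qquad N\,\mathbb E\Xi_j^2\lesssim\eta^2,\tag{12}$$
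where $\bar\psi_j$ is the group mean of $\psi$ and the $\Xi_j$ are i.i.d. and centered. Their average has $L^2$ norm $O(\eta/\sqrt n)$.

Let $s_\psi^2,s_\Xi^2$ be the sample variances of $\sqrt N\bar\psi_j$ and $\sqrt N\Xi_j$. The first variables have bounded fourth moments, so $\mathbb E|s_\psi^2-\sigma_\psi^2|\lesssim M^{-1/2}$. The inequality $|N\widehat v_A-s_\psi^2|\le s_\Xi^2+2s_\Xi s_\psi$ now proves (4).

*Population ranks.* Discard cells of zero mass. Let $X_i,Y_i,U_c,\ell_c$ be the quantities in (2) with population ranks. Let $\mu_c,\nu_c$ be the cell expectations of $X,Y$. Then $\sum p_c\mu_c^2\le\varepsilon_f^2$ and $\sum p_c\nu_c^2\le\varepsilon_g^2$. Define
$$e_c=\mu_c\nu_c-\gamma\,\mathbb E\big[XY-\tfrac12(R_V-\tfrac12)(R_W-\tfrac12)\mid c\big],$$
$$\beta_\gamma=b_H-\sum_cp_c\mu_c\nu_c+\frac1n\sum_cq(np_c)e_c.\tag{13}$$
By (12), claim (3) follows once we show
$$\mathbb E|\widehat b_\gamma-b_H+\beta_\gamma|\lesssim\frac{\varepsilon_f+\varepsilon_g}{\sqrt n}+\frac{\sqrt{Ke^L}}n.\tag{14}$$

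Set $U_c=\widehat U_c=\mu_c\nu_c$ when $n_c\le1$. This does not alter (2). The population-rank correction is $S_1-S_2$, where
$$S_1=\frac1n\sum_cn_cU_c,\qquad S_2=\frac1n\sum_{c:n_c\ge1}u_{n_c}(U_c-\gamma\ell_c).$$
Given all cell labels, the cells are independent. For $n_c\ge2$, expanding $U_c$ about the cell means gives conditional mean $\mu_c\nu_c$ and conditional variance at most
$$\frac{(|\mu_c|+|\nu_c|)^2}{n_c}+\frac2{n_c(n_c-1)}.$$
The conditional mean of $S_1$ is an i.i.d. average with variance at most $\varepsilon_f^2/n$. Hence
$$\mathbb ES_1=\sum_cp_c\mu_c\nu_c,\qquad\operatorname{Var}S_1\lesssim(\varepsilon_f+\varepsilon_g)^2/n+K/n^2.$$

Given the labels, $S_2$ has mean $n^{-1}\sum u_{n_c}e_c$ and variance $O(Ke^L/n^2)$. Poisson approximation gives $|\mathbb Eu_{n_c}-q(np_c)|\lesssim e^{L/2}p_c$.

For $c\ne d$, the pair $(n_c,n_d)$ is a binomial split of a $\mathrm{Bin}(n,p_c+p_d)$ count. The same split of a Poisson count has independent parts. The two pairs are within total variation $p_c+p_d$, so
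$$|\operatorname{Cov}(u_{n_c},u_{n_d})|\lesssim e^L(p_c+p_d).$$
Summing, with $|e_c|\le3$, gives
$$\mathbb E\Big(S_2-\frac1n\sum_cq(np_c)e_c\Big)^2\lesssim\frac{Ke^L}{n^2}.$$
This proves (14) for population ranks.

*Pooled ranks.* Let $d_n$ be the largest error of a pooled midrank in either channel, so $\mathbb Ed_n^2\lesssim1/n$. At most $K\wedge n\le\sqrt{Kn}$ cells are occupied. Replacing the ranks therefore changes $S_2$ by $O(d_n\sqrt{Ke^L/n})$.

For a row in a cell with $n_c\ge2$, let $\bar X_{-i},\bar Y_{-i}$ be the means over the other rows of its cell. The change in $S_1$ is at most
$$d_n^2+\frac{d_n}n\sum_i(|\bar X_{-i}|+|\bar Y_{-i}|),$$
where the sum runs over those rows. Conditioning on labels gives $\mathbb E\,n^{-1}\sum_i\bar X_{-i}^2\le\varepsilon_f^2+2K/n$, and similarly for $Y$. Cauchy–Schwarz completes (14). No independence from $d_n$ is needed.

*Bias.* The first two terms of (13) together equal the expected within-cell covariance of $m_V-f$ and $m_W-g$. Since $|q(np_c)|/n\le p_c$, Cauchy–Schwarz and the law of total variance give $|\beta_0|\le\varepsilon_f\varepsilon_g$.

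In the categorical design, those two terms cancel. Lemma 1 gives $n^{-1}\sum|q(np_c)|\mu_c^2\le\varepsilon_f^2\wedge\tau_L^2$, and similarly for $\nu_c$. This proves the first bound in (5).

For $\gamma=1$, put $x=m_V(c)-\frac12$, $y=m_W(c)-\frac12$ and $k_c=\operatorname{Cov}(R_V,R_W\mid c)$. Then $e_c=(xy-k_c)/2$, while
$$|k_c|\le\sqrt{(\tfrac14-x^2)(\tfrac14-y^2)}\le\tfrac14-|xy|.$$
Thus $|e_c|\le1/8$, which proves the second bound. ∎

**Proof of Theorem 1(i).** In the first design, $Ke^L/n=\sqrt{K/n}\to0$ and $\tau_L^2=\pi\tau^2/2$. In the second, there is one cell and $|\beta_0|\le\varepsilon_f\varepsilon_g$. In both, Proposition 1 and (6) give
$$\bar A-\widehat b_0-\vartheta-\Gamma_A=\bar\psi+o_p(n^{-1/2}),\qquad N\widehat v_A-\sigma_\psi^2=o_p(1).$$
The functions $\psi$ are uniformly bounded, so Lyapunov's and Slutsky's theorems give all three limits. If $\sqrt n\,\varepsilon_f\varepsilon_g=o_p(1)$, then (14) also gives $\widehat b_0=o_p(n^{-1/2})$. ∎

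### Lower bounds

Fix $0<\delta\le1/16$. Constants below may depend on $\delta$ and $P_0$.

**Lemma 2 (Signed intensities).** *Let $L\ge\pi$ and $\lambda_k=\pi^2(k^2-\frac14)/(4L)$ for $k\ge1$. There are weights $w_k$, depending only on $\delta$, with $\sum|w_k|=1$ and*
$$\sum_kw_k\lambda_k=\theta_\delta/L,\qquad\sum_k|w_k|\lambda_k^2\lesssim L^{-2},\qquad\lim_{\delta\to0}\theta_\delta=\pi/4.$$
*The numbers $\varsigma_j=\sum_kw_ke^{-\lambda_k}\lambda_k^j/j!$ satisfy*
$$\sum_{j\ge2}j^5|\varsigma_j|\lesssim e^{-(1/2-4\delta)L}.$$

**Proof.** Put $\varphi(z)=\{\sin(\delta z)/(\delta z)\}^{10}$ and
$$w_k=\frac{(-1)^{k+1}k^2\varphi(k)}{S_\delta(k^2-\frac14)^2},$$
where $S_\delta$ makes $\sum|w_k|=1$. The second-moment bound follows from $\sum k^2\varphi(k)<\infty$. Dominated convergence and partial fractions give $S_\delta\to\sum k^2/(k^2-\frac14)^2=\pi^2/4$ as $\delta\to0$.

Suppose $F$ is entire, real on the real axis and $O(|z|^{-2})$ at infinity in the strip $|\operatorname{Im}z|\le y$. Integrating $\pi F(z)/\sin\pi z$ around the strip gives
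$$\Big|\sum_{k\in\mathbb Z}(-1)^kF(k)\Big|\le\frac1{\sinh\pi y}\int_{\mathbb R}|F(x+iy)|\,dx.\tag{15}$$
On this line, $|\varphi(z)|\le(\delta|z|)^{-10}e^{10\delta y}$. Take $F=\varphi$ and let $y\to\infty$. Since $10\delta<\pi$, we obtain $\sum_{k\ge1}(-1)^{k+1}\varphi(k)=1/2$. Hence
$$\theta_\delta=\frac{\pi^2}{4S_\delta}\Big\{\frac12+\frac14\sum_{k\ge1}\frac{(-1)^{k+1}\varphi(k)}{k^2-\frac14}\Big\}\longrightarrow\frac12+\frac{\pi-2}4=\frac\pi4.$$

Next let $\lambda(z)=\pi^2(z^2-\frac14)/(4L)$ and
$$F_j(z)=\frac{z^2\varphi(z)}{(z^2-\frac14)^2}\,e^{-\lambda(z)}\frac{\lambda(z)^j}{j!}.$$
For $j\ge2$ the poles cancel, and $\sum_{k\in\mathbb Z}(-1)^kF_j(k)=-2S_\delta\varsigma_j$. On the line $y=L/\pi\ge1$,
$$|\lambda(z)|\le|z|^2,\qquad|\lambda(z)|-\operatorname{Re}\lambda(z)\le\frac{\pi^2}{4L}\Big(2y^2+\frac12\Big)\le\frac L2+1.$$
Since $\sum_jj^5r^j/j!\lesssim(1+r)^5e^r$ for $r\ge0$, we get
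$$\sum_{j\ge2}j^5|F_j(z)|\lesssim|z|^{-2}e^{L/2+10\delta L/\pi}.$$
Apply (15) termwise, using $\sinh L\ge e^L/4$ and $10/\pi<4$. ∎

From now on, $\delta$ is small enough that $\theta_\delta>0$.

A *type* is a prior on laws of a sign pair $(\xi,\zeta)\in\{\pm1\}^2$. For type $\iota$, let $Q_\iota^j$ be the mass function of $j$ pairs sampled from one law drawn from that prior. We use three types $+,-,0$. Let $\Delta>0$ be the prior mean of $\operatorname{Cov}(\xi,\zeta)/4$ under $+$ minus its prior mean under $-$. We require
$$Q_+^1=Q_-^1,\qquad|Q_+^j-Q_-^j|\le16\Delta j^2Q_0^j,\qquad|\operatorname{Cov}(\xi,\zeta)|\le4\Delta\ \text{ under all three types}.\tag{16}$$

**Lemma 3 (Hidden association).** *Fix $P_0$ as in Section III-D, and let the types satisfy (16). Put $G_n=\theta_\delta\Delta K/(Ln)$. Suppose $K,L\to\infty$ and*
$$\frac K{Ln}\to0,\qquad G_n\gtrsim n^{-1/2},\qquad K\Delta^2L^2e^{-(1-8\delta)L}\to0.$$
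*For fixed $\kappa\ge0$ and any $x_n=O(G_n)$, there are priors $\Pi_\pm$ on $\mathcal P_K$ with the following properties.*

*(a) Under $\Pi_-$, $\vartheta=x_n+o_p(G_n)$. Under $\Pi_+$, $\vartheta=x_n+G_n+\kappa/\sqrt n+o_p(G_n)$.*

*(b) Under both, $\mathrm{TV}(P,P_0)=O_p(K/(Ln))$ and $\sigma_\psi\to_p\sigma$.*

*(c) A test with average rejection probability at most $\alpha+o(1)$ under $\Pi_-$ has average power at most $\Phi(\kappa/\sigma-z_\alpha)+o(1)$ under $\Pi_+$. If $\kappa=0$, the two mixture laws of the sample have total variation distance $o(1)$.*

**Proof.** *Base law.* For small $x$, let $dP_x=(1+x\psi/\sigma^2)\,dP_0$, with $\psi$ computed at $P_0$. The conditional means move by $O(x)$. So (11), centered at the $P_0$ means, has $P_x$-expectation $\vartheta(P_x)+O(x^2)$. Expanding its three density factors gives $\vartheta(P_x)=x+O(x^2)$.

*Rare categories.* There are $K'=K-O(1)$ categories unused by $P_0$. Under $\Pi_\pm$, generate them independently as follows.

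- With probability $1-L^{-2}$, draw $k$ with probability $|w_k|$. Assign intensity $\lambda_k$ and type $\pm\operatorname{sgn}w_k$.
- Otherwise, assign an integer intensity $l\ge1$ with probability proportional to $l^{-4}$, and type $0$.

Call the resulting intensity $\Lambda_c$, and draw a sign law from the assigned type. Choose $v_n>0$ with $P_0(|V|\vee|W|\ge v_n)\le1/n$. Let $P^c$ be the law of $(v_n\xi,v_n\zeta,c)$. With $n'=n+2n^{3/4}$, let $P$ be the normalization of
$$n'P_x+\sum_c\Lambda_cP^c.\tag{17}$$
The tilt $x=o(1)$ is chosen below. Since $\mathbb E\Lambda_c^2\lesssim L^{-2}$, Chebyshev's inequality shows that the total rare mass $\varpi$ satisfies
$$\varpi\le C_\delta K/(Ln)\tag{18}$$
with probability tending to one. The constant does not depend on the types.

*Target.* On base rows with $|V|,|W|<v_n$, each midrank is $1-\varpi$ times its $P_x$ value plus a constant. On rare rows, each midrank takes two values whose difference is $1-o_p(1)$ and does not depend on $c$. Therefore
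$$\vartheta(P)=(1-\varpi)^3\vartheta(P_x)+(1+o_p(1))\sum_c\frac{\Lambda_c\operatorname{Cov}_c(\xi,\zeta)}{4n}+O(1/n).$$
The sum has mean $y_\pm=O(G_n)$ and standard deviation $O(G_n/\sqrt K)$. Moreover,
$$y_+-y_-=\frac{K'}n(1-L^{-2})\,\Delta\sum_kw_k\lambda_k=(1+o(1))G_n.$$
Take $x=x_n-y_-$ under $\Pi_-$, and add $\kappa/\sqrt n$ under $\Pi_+$. This proves (a) and the distance bound in (b).

Whenever $\mathrm{TV}(P,P_0)\to0$, the midrank functions converge uniformly. The conditional means converge on the finitely many categories charged by $P_0$, and the remaining mass vanishes. Thus the bounded function $\psi$ converges uniformly on those categories, and $\sigma_\psi(P)\to\sigma$.

*Indistinguishability.* Observe a Poisson process with intensity (17). It has at least $n+\lceil n^{3/4}\rceil$ points with probability $1-o(1)$, uniformly over the prior. Given their number, its randomly ordered points are i.i.d. from $P$. It therefore suffices to prove (c) for this process.

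In one rare category, consider the probability of count $j$ together with a given list of signs. Its difference under the two priors is
$$(1-L^{-2})\,\varsigma_j\,(Q_+^j-Q_-^j),$$
which vanishes for $j\le1$. For $j\ge2$, the branch with type $0$ and $l=j$ makes each probability at least a constant times $L^{-2}j^{-9/2}Q_0^j$. By (16) and Lemma 2, the chi-square divergence for one category is at most a constant times
$$\Delta^2L^2\sum_{j\ge2}j^{17/2}\varsigma_j^2\lesssim\Delta^2L^2e^{-(1-8\delta)L}=o(1/K).$$
The rare categories are independent, so their joint divergence tends to zero.

The base process is independent of them. If $\kappa=0$, it has the same law under both priors. Otherwise, with $x$ the tilt under $\Pi_-$, its log likelihood ratio is the sum over base points of
$$\log\Big\{1+\frac{\kappa\psi}{\sqrt n(\sigma^2+x\psi)}\Big\}.$$
A second-order expansion and the central limit theorem give the limits $\mathcal N(\pm\kappa^2/(2\sigma^2),\kappa^2/\sigma^2)$ under $\Pi_\pm$. The Neyman–Pearson lemma proves (c). ∎

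**Proof of Theorem 1(ii).** In the second design, restrict to $\lceil n(\epsilon_1\vee\epsilon_2)\rceil=o(n)$ categories. The ceiling $\tau$ for this submodel is at least $\epsilon_1\vee\epsilon_2$, so the truncated product is unchanged. It thus suffices to treat $K=o(n)$.

Pass to a subsequence on which $\sqrt n(\epsilon_1\wedge\tau)(\epsilon_2\wedge\tau)$ is bounded away from zero. Then $K\to\infty$. Take $L=4\log(n/K)$ in Lemma 3, so that $K/(Ln)=\tau^2/4$. Let $c_0=\min\{1/4,C_\delta^{-1/2}\}$. For a small constant $c_1>0$, we can choose
$$0<s_i\le c_0\frac{\epsilon_i\wedge\tau}\tau\quad(i=1,2),\qquad s_1s_2=\frac{c_1}{\sqrt n\,\tau^2}.$$

Use the sign laws $p_y(\xi,\zeta)=(1+y_1\xi+y_2\zeta)/4$, whose covariance is $-y_1y_2$. Type $\pm$ takes $y$ to be a fair random sign times $(s_1,\mp s_2)$. Type $0$ takes $y$ uniform on $I=[-s_1,s_1]\times[-s_2,s_2]$. Then $\Delta=s_1s_2/2$, and both $Q_\pm^1$ are uniform. Since $1+y_1\xi+y_2\zeta\ge1/2$,
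$$|Q_+^j-Q_-^j|=\frac12\Big|\int_I\partial_{y_1}\partial_{y_2}p_y^{\otimes j}\,dy\Big|\le2j^2\int_Ip_y^{\otimes j}\,dy=16\Delta j^2Q_0^j.$$
So (16) holds. Also $\sqrt nG_n=\theta_\delta c_1/8$, and
$$K\Delta^2L^2e^{-(1-8\delta)L}\lesssim(K/n)\log^4(n/K)\to0.$$

Apply Lemma 3 with $\kappa=x_n=0$ and $v_n=2$. Take $P_0$ uniform on $[0,1]^2$ with a single category, so $\sigma=1/12$.

To check the fitting errors, let $\bar y$ be the mean of $\xi$ over the rare part of $P$. Then $|\bar y|\le s_1$. On the base category, $m_V-\frac12=-\varpi\bar y/2$. On rare rows,
$$R_V-\tfrac12=\xi\big(\tfrac12-\tfrac\varpi4\big)-\tfrac{\varpi\bar y}4,$$
so $|m_V-\frac12|\le s_1/2$ there. On event (18), $\varepsilon_f^2\le\varpi s_1^2\le\epsilon_1^2$, and likewise $\varepsilon_g\le\epsilon_2$. Both priors thus concentrate on the stated class.

A Gaussian limit along all sequences is uniform over this class. It would give the event $\{\widehat\vartheta>G_n/2\}$ limiting probabilities $\Phi(\pm3\theta_\delta c_1/4)$ under $\Pi_\pm$. These differ, contradicting Lemma 3(c). ∎

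**Proof of Corollary 1.** Let $m=\lceil n^{3/4}\rceil$, and let $m_c$ be the training counts. With population ranks, the mean squared error in category $c$, given $m_c$, is at most $1/(m_c+1)$. The binomial identity for reciprocal counts gives $p_c\mathbb E(m_c+1)^{-1}\le1/m$. Empirical ranks contribute a further squared error of mean $O(1/m)$. Thus $\mathbb E(\varepsilon_f^2+\varepsilon_g^2)\lesssim K/m$, which vanishes whenever $K=O(\sqrt n\log n)$.

If $K=o(\sqrt n\log n)$, then $\sqrt n\tau^2\to0$ and (6) holds. Otherwise, restrict along a subsequence to a number of categories of exact order $\sqrt n\log n$. Apply Theorem 1(ii) with $\epsilon_1=\epsilon_2=n^{-1/5}$. ∎

**Proof of Theorem 2.** *Attainment.* The stated choice of $L$ gives $|\beta_1|\le(1+o(1))B_n$ and
$$\frac{\sqrt{Ke^L}}n=\frac K{n\log^{3/2}K}=o(B_n).$$
In (i), $\sqrt nB_n\to\pi\rho/16$ and the fits are uniformly consistent. Proposition 1 gives, uniformly,
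$$\sqrt n(\underline\vartheta-\vartheta)=\sqrt n\,\bar\psi-z_\alpha\sigma_\psi+\sqrt n(\beta_1-B_n)+o_p(1).$$
The third term lies between $-\pi\rho/8-o(1)$ and $o(1)$. This proves coverage. Since $\sigma_\psi\to\sigma$ uniformly on $\mathcal Q_n$, the power is at least (9) in the limit for $t\ge\pi\rho/8$. For smaller $t$, rejecting with probability $\alpha$ attains (9).

In (ii), $n^{-1/2}=o(B_n)$, so (3) gives $\mathbb E|\bar D-\widehat b_1-\vartheta-\beta_1|=o(B_n)$ uniformly. This proves the upper bound in (10). Rejecting when $\bar D-\widehat b_1>(1+\epsilon/2)B_n$ makes both testing errors vanish.

*Optimality.* Under type $+$, let $\xi=\zeta$ be a fresh fair sign in each row. Under type $-$, let $\xi=\zeta$ be one fair sign shared by the whole category. Let type $0$ be their equal mixture. The within-category covariances under $+$ and $-$ are $1$ and $0$, so (16) holds with $\Delta=1/4$.

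In Lemma 3, take $L=\log K/(1-9\delta)$. Then $KL^2e^{-(1-8\delta)L}=L^2e^{-\delta L}\to0$, and
$$G_n=2\omega_\delta B_n,\qquad\omega_\delta=\frac{4\theta_\delta(1-9\delta)}\pi\to1\quad(\delta\to0).$$

For (i) with $\rho>0$, fix $\epsilon>0$ and take
$$x_n=-\epsilon/\sqrt n,\qquad\kappa=(t-\omega_\delta\pi\rho/8)_++2\epsilon.$$
By Lemma 3(a) and (b), the priors concentrate on the null and alternative parts of $\mathcal Q_n$. Part (c) bounds the worst-case power by $\Phi(\kappa/\sigma-z_\alpha)+o(1)$. Let $n\to\infty$ and then $\epsilon,\delta\to0$. For $\rho=0$, apply the same likelihood-ratio calculation to $P_0$ and $P_{(t+\epsilon)/\sqrt n}$, without rare categories.

For (ii), take $\kappa=x_n=0$ and any admissible $P_0$. Every estimate satisfies
$$(|\widehat\vartheta|\wedge G_n)+(|\widehat\vartheta-G_n|\wedge G_n)\ge G_n.$$
By Lemma 3(a) and (c), the two Bayes risks sum to at least $(1-o(1))G_n$. The maximum risk is thus at least $(\omega_\delta-o(1))B_n$. Letting $\delta\to0$ proves (10).

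Finally, choose $\delta$ with $2\omega_\delta>2-\epsilon/2$, and take $\kappa=0$ and $x_n=-\epsilon B_n/4$. The priors concentrate on $\vartheta\le0$ and on $\vartheta\ge(2-\epsilon)B_n$. Lemma 3(c) bounds the worst-case power by $\alpha+o(1)$. ∎
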